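\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\title{Optimal futures portfolios with finitely many trading dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how often a futures portfolio must be rebalanced when all delivery dates can be traded. We study one-factor lognormal futures curves in which the log-spot price follows a stable linear equation with finitely many delays. If the gaps between trading dates are shorter than the longest delay and one stop-loss order is allowed, the supremum of expected utility is the same as under continuous trading. The stop-loss order is not needed when the delay equation has no real characteristic root. Without it, the delay is the critical gap, and for a single lag the condition on the roots cannot be dropped. No bound is imposed on the sizes or maturities of the positions.
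\end{abstract}

\maketitle

\section{Introduction}

A commodity exchange lists futures for many delivery dates, and a position in any of them costs nothing to open. An investor can therefore vary her holdings in two ways: along the futures curve and over time. Benth and Lempa \cite{BL} formulate utility maximization in such a market. The curve solves a stochastic partial differential equation, and a portfolio may be any measure on the continuum of maturities. When the curve has an affine realization of dimension $d$, they show that only $d$ linear functionals of this measure matter. Almost all of the freedom along the curve is then redundant, while the $d$ remaining quantities are adjusted continuously.

We ask whether the roles can be reversed. \emph{Can the continuum of maturities replace the continuum of trading times, so that finitely many trading dates give the full value of the portfolio problem?} For an affine realization with independent volatility fields and a nonzero market price of risk, we show that a given set of dates can do so for at most $d$ power utility investors. The picture changes when the mean reversion of the spot price acts with a delay. Delays between production decisions and supply are a classical explanation of commodity price cycles, see \cite{Mackey}. Stochastic models of this kind are studied in \cite{KP,GM}.

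With finitely many assets driven by Brownian motion, discrete trading typically causes a loss which vanishes only as the mesh tends to zero, see \cite{BKL,Rogers}. A solvency constraint can make matters worse, see \cite{Zame}. Options can substitute for trading, see \cite{Ross,HL}, but our market has none. The completeness and optimality results for a continuum of maturities in \cite{BDKR,ET,Taflin}, and the recent density results for forward curve strategies in \cite{AK}, place no bound on the number of trading dates. The closest earlier idea comes from public finance. Angeletos \cite{Angeletos} and Buera and Nicolini \cite{BN} show that bonds of sufficiently many maturities can complete a discrete-time economy with finitely many states. This is a rank condition on a finite matrix, whereas we have to span the functions of a whole Brownian path. In mathematical terms, we show that one explicit curve of stochastic exponentials is total in Wiener space. For a different total family, see \cite{PS}.

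We obtain two groups of results for the one-factor lognormal model with stable linear mean reversion and finitely many delays, the longest being $\rho$. First, over a period shorter than $\rho$, buy-and-hold portfolios of finitely many futures approximate every square integrable claim, path-dependent or not. This holds for all parameter values, because the characteristic roots of a delay equation have an asymptotic non-resonance property. If no root is real, nonnegative claims can be approximated in $L^1$ by portfolios which are solvent on every path.

Second, we apply this to the portfolio problem. Trading at intervals shorter than $\rho$, with one stop-loss order, gives the continuous-time value for every utility function of the class used in \cite{BL}. If no root is real, the stop-loss order can be omitted. Without it, and with a nonzero market price of risk, a single interval longer than $\rho$ causes a loss for every investor who has a finite value and an optimal terminal wealth. For a single lag with speed $\kappa$, the condition on the roots reads $\kappa\rho>1/e$, and this threshold is exact.

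The positive results are equalities of suprema. We do not claim that these are attained, and we give no bound on the number, size or maturity of the positions. The case where the longest interval equals $\rho$ is left open.

Section 2 formulates the problem and treats affine realizations. Section 3 analyzes one trading period in the delay model. Section 4 returns to utility maximization.

\section{The Portfolio Problem}

\subsection{Futures Price Dynamics} We use the framework of \cite[Section 2]{BL}. For $\alpha>0$, let $H_\alpha$ be the Hilbert space of absolutely continuous functions on $\R_+$ with
\[ \|h\|_\alpha^2=|h(0)|^2+\int_0^\infty e^{\alpha y}|h'(y)|^2dy<\infty . \]
The evaluations $\delta_y$, $y\ge0$, are uniformly bounded on $H_\alpha$. Let $W$ be an $n$-dimensional Brownian motion under the pricing measure $\mathbf{Q}$, and let $(\mathcal{F}_t)$ be its augmented filtration. The futures curve is the mild solution of
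\begin{equation}\label{SPDE}
df_t=\frac{\partial}{\partial y}f_t\,dt+\sum_{j=1}^n\Sigma_j(f_t)\,dW^j_t,\qquad f_0\in H_\alpha,
\end{equation}
where the maps $\Sigma_j:H_\alpha\to H_\alpha$ are Lipschitz. We assume throughout that $\Sigma_1(f_t),\dots,\Sigma_n(f_t)$ are linearly independent at all times. The contract with delivery date $\tau$ has the price $F_t(\tau)=f_t(\tau-t)$, which we keep constant after $\tau$.

We fix a horizon $T$ and a constant market price of risk $\psi\in\R^n$. The market measure is given by $d\mathbf{P}/d\mathbf{Q}=\exp(\psi\cdot W_T-|\psi|^2T/2)$. Expectations and $L^q$-spaces refer to $\mathbf{Q}$ unless we indicate otherwise.

\subsection{Portfolios and Trading Dates} A portfolio is a progressively measurable process $\Gamma$ in $H_\alpha^*$. Its wealth, compounded to time $T$ at the constant interest rate $r$, is
\[ X^\Gamma_t=x+\sum_{j=1}^n\int_0^te^{r(T-s)}\langle\Gamma(s),\Sigma_j(f_s)\rangle\,dW^j_s . \]
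As in \cite{BL}, the portfolio is \emph{admissible} if the integrands belong to $L^2(dt\otimes\mathbf{P})$. Then $X^\Gamma$ is a $\mathbf{Q}$-martingale, by the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities. By martingale representation and the independence of the volatility fields, every bounded $\mathcal{F}_T$-measurable claim with mean $x$ is the terminal wealth of an admissible portfolio.

\begin{definition}
Let $\cT=\{0=t_0<\dots<t_k=T\}$ and $|\cT|=\max_i(t_i-t_{i-1})$.
\begin{itemize}
\item[(A)] A \emph{$\cT$-portfolio} is an admissible portfolio of the form
\[ \Gamma(t)=e^{-r(T-t)}\int_{[t,\infty)}\delta_{\tau-t}\,\mu_i(d\tau),\qquad t_{i-1}<t\le t_i, \]
where $\mu_i$ is an $\mathcal{F}_{t_{i-1}}$-measurable finite signed measure on $(t_{i-1},\infty)$. It is \emph{finite} if all $\mu_i$ are carried by one deterministic finite set.
\item[(B)] A \emph{stopped $\cT$-portfolio} is a $\cT$-portfolio which is closed for good when its wealth first reaches a constant level in $[0,x)$.
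\end{itemize}
\end{definition}

The deterministic factor $e^{-r(T-t)}$ is the usual tailing, which makes a futures position equivalent to a forward position. Apart from it, the number of contracts of each delivery date is constant between trading dates. We have
\begin{equation}\label{gain}
X^\Gamma_{t_i}-X^\Gamma_{t_{i-1}}=\int\big(F_{t_i}(\tau)-F_{t_{i-1}}(\tau)\big)\,\mu_i(d\tau).
\end{equation}

\subsection{The Optimization Problem} We use the utility functions of \cite{BL}, translated so that their domain begins at zero. Thus $u$ is concave and upper semicontinuous, $u=-\infty$ on $(-\infty,0)$, and $u'$ is continuous, positive and strictly decreasing to zero on $(0,\infty)$. Let $U(X)=\E_{\mathbf{P}}[u(X)]$, which is $-\infty$ if the negative part is not integrable.

For $x>0$, we denote by $V(x)$, $V_\cT(x)$ and $V^{\mathrm{stop}}_\cT(x)$ the suprema of $U(X_T^\Gamma)$ over admissible portfolios, $\cT$-portfolios and stopped $\cT$-portfolios, respectively. Put
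\[ \cX(x)=\{X\in L^1(\mathcal{F}_T):X\ge0,\ \E X=x\}, \]
and let $\cX_\cT(x)\subset\cX(x)$ consist of the nonnegative terminal wealths of $\cT$-portfolios. Closures are taken in $L^1$. We call $(u,x)$ \emph{regular} if $U$ attains a finite maximum on $\cX(x)$. Power utilities $u'(z)=z^{-\gamma}$, $\gamma>0$, which include the logarithm, are regular. Their maximizer is
\begin{equation}\label{power}
X^*=x\exp\Big(\frac{\psi\cdot W_T}{\gamma}-\frac{|\psi|^2T}{2\gamma^2}\Big).
\end{equation}
The following standard arguments reduce our question to one of approximation.

\begin{lemma}\label{reduction}
\begin{itemize}
\item[(A)] Suppose that $\mathcal{D}\subset\cX(x)$ contains $\varepsilon x+(1-\varepsilon)X$ whenever $X\in\mathcal{D}$ and $0<\varepsilon<1$. Then $U$ has the same supremum on $\mathcal{D}$ and on its closure. In particular, $V(x)=\sup_{\cX(x)}U$.
\item[(B)] Let $(u,x)$ be regular. The maximizer $X^*$ is unique and is a function of $\psi\cdot W_T$. It is not constant if $\psi\ne0$. If $V_\cT(x)=V(x)$, then $X^*$ belongs to the closure of $\cX_\cT(x)$.
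\end{itemize}
\end{lemma}

\begin{proof}
(A) Let $X_m\in\mathcal{D}$ converge to $X$, and let $U(X)>-\infty$. Since $u(\varepsilon x+(1-\varepsilon)X_m)\ge u(\varepsilon x)$, Fatou's lemma and concavity give
\[ \liminf_m U(\varepsilon x+(1-\varepsilon)X_m)\ge\varepsilon u(x)+(1-\varepsilon)U(X). \]
Now let $\varepsilon\to0$. For the last claim, take for $\mathcal{D}$ the bounded elements of $\cX(x)$.

(B) Let $(X_m)$ be a maximizing sequence in $\cX(x)$. The nonnegative variable
\[ u\big(\tfrac12(X_m+X^*)\big)-\tfrac12u(X_m)-\tfrac12u(X^*) \]
has $\mathbf{P}$-mean at most $\frac12(V(x)-U(X_m))$. As a function of $X_m$, it vanishes only at $X^*$ and is monotone on either side. Hence $X_m\to X^*$ in probability, and in $L^1$ by Scheff\'e's lemma. This proves uniqueness and the last claim.

Conditional expectations given $\psi\cdot W_T$ agree under $\mathbf{P}$ and $\mathbf{Q}$. So Jensen's inequality and uniqueness give $X^*=\E[X^*|\psi\cdot W_T]$. If $\psi\neq0$, the claim $x+\varepsilon\operatorname{sign}(\psi\cdot W_T)$ is strictly better than $x$ for small $\varepsilon>0$.
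\end{proof}

\subsection{Affine Realizations: A Negative Result} A model with an affine realization in the sense of \cite[Section 3]{BL} has a volatility of the form
\begin{equation}\label{affine}
\Sigma_j(h)=\sum_{i=1}^dv_i\,\Phi_{ij}(h),\qquad v_i\in H_\alpha,\quad \Phi_{ij}:H_\alpha\to\R .
\end{equation}

\begin{proposition}\label{affineprop}
Assume \eqref{affine} and $\psi\ne0$, and fix $\cT$ and $x$. Then $V_\cT(x)=V(x)$ holds for at most $d$ values of the power utility parameter $\gamma$.
\end{proposition}

\begin{proof}
Suppose that equality holds for $\gamma$. By Lemma \ref{reduction}, the claim \eqref{power} is an $L^1$-limit of terminal wealths of $\cT$-portfolios. By Doob's inequality, the corresponding continuous martingales converge uniformly in probability. Hence the quadratic variations of the differences tend to zero in probability, and a subsequence of the integrands converges $dt\otimes\mathbf{Q}$-almost everywhere.

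At a time $t\le t_1$, each of these integrands is a deterministic linear combination of the $d$ random vectors $(\Phi_{ij}(f_t))_{j\le n}$. Their span is closed under convergence in probability. It therefore contains $\psi\exp(\psi\cdot W_t/\gamma)$ for almost every $t\le t_1$. For $t>0$ and distinct $\gamma$, these random vectors are linearly independent.
\end{proof}

\section{Static Portfolios under Delayed Mean Reversion}

\subsection{The Model} From now on $n=1$. Fix $p\ge1$, delays $0=\rho_0<\rho_1<\dots<\rho_p=\rho$, real numbers $\kappa_0,\dots,\kappa_p$ with $\kappa_p\ne0$, and $\sigma_0>0$. Let $\sigma$ vanish on $(-\infty,0)$ and solve
\begin{equation}\label{delay}
\sigma(0)=\sigma_0,\qquad \sigma'(y)=-\sum_{j=0}^p\kappa_j\sigma(y-\rho_j)\quad\text{for almost all }y>0.
\end{equation}
The function $e^{-\lambda y}$ satisfies this differential equation exactly when $\lambda$ is a zero of
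\[ \Delta(\lambda)=\lambda-\sum_{j=0}^p\kappa_je^{\lambda\rho_j}. \]
We call these zeros the \emph{roots}. The roots in a half-plane $\re\lambda\le b$ form a bounded, hence finite, set.

\begin{assumption}\label{model}
All roots have positive real part. With $a$ the least of these real parts, $\alpha<2a$. The initial curve is strictly positive, and the volatility in \eqref{SPDE} is the pointwise product $\Sigma(h)=\sigma h$.
\end{assumption}

This assumption is in force in the rest of the paper, except in Example \ref{primes}. We use the classical residue expansion, see \cite[Chapter 4]{BC} or \cite[Chapter I]{DGVW}: for every real $b$,
\begin{equation}\label{residue}
\sigma(y)=\sum_{\re\lambda\le b}q_\lambda(y)e^{-\lambda y}+o(e^{-by}),\qquad y\to\infty .
\end{equation}
The sum runs over the roots, each $q_\lambda$ is a polynomial, and each term solves the differential equation in \eqref{delay}. For a simple root, $q_\lambda=\sigma_0/\Delta'(\lambda)$ is a nonzero constant. The remainder also solves the equation. Thus its first two derivatives, which exist and are continuous for $y>2\rho$, are $o(e^{-by})$ as well.

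In particular, $\sigma\in H_\alpha$ and $\Sigma$ is a bounded linear operator. The futures prices are
\[ F_t(\tau)=f_0(\tau)\exp\Big(\int_0^t\sigma(\tau-s)\,dW_s-\frac12\int_0^t\sigma(\tau-s)^2ds\Big). \]
Up to a deterministic function, the log-spot price is the solution of
\[ dS_t=-\sum_{j=0}^p\kappa_jS_{t-\rho_j}\,dt+\sigma_0\,dW_t,\qquad S_t=0\text{ for }t\le0 . \]
This is the one-factor model of Schwartz \cite{Schwartz} with lagged terms added to the drift.

Consider one trading period $[s,s+\theta]$. The increments $\omega_t=W_{s+t}-W_s$ form a path in $\Omega_\theta=\{\omega\in C[0,\theta]:\omega_0=0\}$, which we equip with Wiener measure. For $g$ of bounded variation, let $I(g)=\int_0^\theta g\,d\omega$ be the pathwise integral. For $y>0$ and $0\le t\le\theta$, put
\[ h_y(t)=\sigma(y-t),\qquad \xi(y)=I(h_y),\qquad R_y=\exp\big(\xi(y)-\tfrac12\|h_y\|^2_{L^2[0,\theta]}\big). \]
Then $R_y=F_{s+\theta}(s+y)/F_s(s+y)$. By \eqref{gain}, once the history up to time $s$ is fixed, the wealth at the end of the period has the following form.

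\begin{definition}
A \emph{static payoff} is a function $Y=c+\int R_y\,\mu(dy)$ on $\Omega_\theta$, where $c\in\R$ and $\mu$ is a finite signed measure on $(0,\infty)$. It is \emph{finite} if $\mu$ has finite support, and \emph{solvent} if $Y\ge0$.
\end{definition}

Contracts which expire during the period are included. Static payoffs are continuous on $\Omega_\theta$, so almost sure solvency is the same as solvency on every path.

Let $\cB=C^2([0,\theta];\mathbf{C})$ and $e_\lambda(t)=e^{\lambda t}$. For $y>\theta+2\rho$, the map $y\mapsto h_y$ is continuous into $\cB$, and \eqref{residue} gives
\begin{equation}\label{expansion}
h_y=\sum_{\re\lambda\le b}e^{-\lambda y}\,q_\lambda(y-\cdot)\,e_\lambda+o(e^{-by})\quad\text{in }\cB .
\end{equation}
We will also use an elementary fact. A nonzero finite sum $\sum_sc_s(y)e^{-sy}$ with polynomial coefficients can be written as
\begin{equation}\label{leading}
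y^me^{-b_0y}\big(P(y)+o(1)\big),\qquad y\to\infty .
\end{equation}
Here $b_0$ is the least real part of an exponent that occurs, and $P$ is a nonzero linear combination of the functions $e^{-iy\operatorname{Im}s}$ for such exponents. Being almost periodic, $P$ does not tend to zero.

\subsection{The Roots: Completeness and Non-resonance} As $|\lambda|\to\infty$ along the roots, $\re\lambda\to\infty$. Hence $\lambda=\kappa_pe^{\lambda\rho}(1+o(1))$ and $\Delta'(\lambda)=-\rho\lambda(1+o(1))$. It follows that only finitely many roots are multiple, and that there is a constant $C_0$ with
\begin{equation}\label{size}
C_0^{-1}|\lambda|\le e^{\rho\re\lambda}\le C_0|\lambda|\qquad\text{for all roots }\lambda .
\end{equation}
The first lemma is of a classical type, compare \cite{LM}.

\begin{lemma}\label{complete}
Let $\theta<\rho$. After removing any finite set of roots, the functions $e_\lambda$ for the remaining roots span a dense subspace of $\cB$.
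\end{lemma}

\begin{proof}
Let $\ell\in\cB^*$ annihilate these functions. The entire function $G(\lambda)=\ell(e_\lambda)$ satisfies $|G(\lambda)|\le C(1+|\lambda|)^2e^{\theta(\re\lambda)^+}$. Choose a nonzero polynomial $Q$ such that $QG/\Delta$ is entire. An entire quotient of functions of exponential type is of exponential type.

The quotient is polynomially bounded on the imaginary axis and on the negative real axis, where $|\Delta(\lambda)|\ge|\lambda|-C$. It tends to zero along the positive real axis, because $\theta<\rho$. By the Phragm\'en--Lindel\"of theorem in the four quadrants, it is a polynomial, and therefore zero. Thus $G=0$. Differentiating at the origin, we find that $\ell$ annihilates all polynomials, so $\ell=0$.
\end{proof}

By a \emph{family} we mean a finite unordered list of roots, with repetitions allowed. A family is \emph{non-resonant} if no other family, of any length, has the same sum. The empty family is non-resonant because $a>0$. We do not need to know whether all families are non-resonant. The next lemma is sufficient, and it holds for all parameters.

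\begin{lemma}\label{nonres}
If $(\lambda_1,\dots,\lambda_m)$ is non-resonant, then so is $(\lambda_1,\dots,\lambda_m,\lambda)$ for all but finitely many roots $\lambda$.
\end{lemma}

\begin{proof}
Put $s=\lambda_1+\dots+\lambda_m$, and let $\lambda$ be a root with $|\lambda|\ge2|s|$. Suppose that $s+\lambda=\lambda_1'+\dots+\lambda_k'$ for roots $\lambda_i'$, of which $\lambda_1'$ has the largest modulus. Then $|\lambda_1'|\ge|\lambda|/(2k)$. With $s'=\lambda_2'+\dots+\lambda_k'$, the bounds \eqref{size} give
\[ e^{\rho a(k-1)}\le e^{\rho\re s'}=e^{\rho\re(s+\lambda-\lambda_1')}\le C_0^2e^{\rho\re s}\frac{|\lambda|}{|\lambda_1'|}\le2C_0^2e^{\rho\re s}\,k . \]
Hence $k$, and then $\re s'$, are bounded independently of $\lambda$. So $w=s-s'=\lambda_1'-\lambda$ belongs to a finite set which does not depend on $\lambda$.

Since $\lambda$ and $\lambda+w$ are both roots,
\[ 0=\Delta(\lambda+w)-\Delta(\lambda)=w-\sum_{j=1}^p\kappa_j(e^{w\rho_j}-1)e^{\lambda\rho_j}. \]
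For fixed $w\ne0$, the right-hand side is an exponential sum in $\lambda$ with a nonzero constant term. Its nonzero term of highest exponent dominates when $\re\lambda$ is large, so it vanishes at only finitely many roots. For all but finitely many $\lambda$ we must therefore have $w=0$. Then $\lambda_1'=\lambda$ and $s'=s$, and $(\lambda_2',\dots,\lambda_k')$ is the given family.
\end{proof}

\subsection{Static Replication} We measure the size of a path by
\[ N(\omega)=\sup\{|I(g)|:g\in\cB,\ \|g\|_{\cB}\le1\}. \]
Integration by parts gives $N(\omega)\le C\max_t|\omega_t|$, so $N$ is continuous and has all exponential moments. A \emph{cylinder claim} is a function $\varphi(I(g_1),\dots,I(g_k))$, where the $g_i\in\cB$ are real and $\varphi$ is real, bounded and continuous. Cylinder claims are dense in $L^q(\Omega_\theta)$ for $1\le q<\infty$.

\begin{proposition}\label{span}
Let $\theta<\rho$. For every cylinder claim $Z$ and all $\varepsilon,\eta,y_0>0$, there is a finite static payoff $Y$, using only maturities $y\ge y_0$, such that
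\[ |Z-Y|\le\varepsilon e^{\eta N}\quad\text{on }\Omega_\theta . \]
In particular, finite static payoffs are dense in $L^q(\Omega_\theta)$ for $1\le q<\infty$.
\end{proposition}

\begin{proof}
Let $\mathcal{C}_\eta$ be the Banach space of continuous complex functions $G$ on $\Omega_\theta$ with finite norm $\sup e^{-\eta N}|G|$. Increase $y_0$ so that $h_y\in\cB$ and $\|h_y\|_\cB\le\eta/2$ for $y\ge y_0$. Let $L\in\mathcal{C}_\eta^*$ annihilate $R_y$ for all $y\ge y_0$. By the Hahn--Banach theorem, and after taking real parts, it suffices to prove that $L(Z)=0$.

Define symmetric multilinear forms on $\cB$ by
\[ M_m(g_1,\dots,g_m)=L\big(I(g_1)\cdots I(g_m)\big),\qquad m\ge0 . \]
Their norms are at most $\|L\|\,m!\,\eta^{-m}$. Expanding the exponential in $\mathcal{C}_\eta$ gives
\begin{equation}\label{series}
\sum_{m=0}^\infty\frac1{m!}M_m(h_y,\dots,h_y)=0,\qquad y\ge y_0 .
\end{equation}
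Fix $b>0$. Since $\|h_y\|_\cB=O(e^{-ay/2})$, the terms with $m>2b/a$ add up to $o(e^{-by})$. Inserting \eqref{expansion} in the other terms, we obtain
\[ \sum_{\re s\le b}c_s(y)e^{-sy}=o(e^{-by}), \]
where $s$ runs over the finitely many sums of families with $\re s\le b$, and the $c_s$ are polynomials. By \eqref{leading}, all $c_s$ vanish.

Let $s$ be the sum of a non-resonant family $(\lambda_1,\dots,\lambda_m)$ of simple roots, and take $b>\re s$. Only the permutations of this family contribute to $c_s$. Thus $c_s$ is a nonzero multiple of $M_m(e_{\lambda_1},\dots,e_{\lambda_m})$. This proves the case $i=m$ of the following statement:
\begin{equation}\label{induction}
M_m(e_{\lambda_1},\dots,e_{\lambda_i},g_{i+1},\dots,g_m)=0
\end{equation}
for all non-resonant families of $i$ simple roots and all $g_{i+1},\dots,g_m\in\cB$.

Assume the statement for $i+1$, and fix a non-resonant family of $i$ simple roots. By Lemma \ref{nonres}, equation \eqref{induction} holds with $g_{i+1}=e_\lambda$ for all but finitely many roots $\lambda$. By Lemma \ref{complete}, it holds for every $g_{i+1}$. Descending to $i=0$, we conclude that $M_m=0$ for all $m$.

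The last step is the usual argument from weighted polynomial approximation. For real $g\in\cB$, the function $z\mapsto L(e^{zI(g)})$ is holomorphic on the strip $|\re z|\,\|g\|_\cB<\eta$. All its derivatives vanish at zero, so $L(e^{iI(g)})=0$. Hence $L$ annihilates trigonometric polynomials in $I(g_1),\dots,I(g_k)$. A bounded continuous $\varphi$ is a locally uniform limit of uniformly bounded trigonometric polynomials. Since $|I(g_i)|\le\|g_i\|_\cB N$, the corresponding claims converge to $Z$ in $\mathcal{C}_\eta$. Thus $L(Z)=0$.
\end{proof}

The proof shows where the nonlinear payoffs come from. The return of a long-dated contract is a power series in the variables $I(e_\lambda)$, and each monomial decays with maturity at the rate given by the sum of its roots. Calendar spreads can separate monomials with different rates. Lemmas \ref{complete} and \ref{nonres} show that enough monomials can be separated in this way.

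\subsection{Solvency: A Sufficient Condition} The payoffs in Proposition \ref{span} may be unbounded below, and then their expected utility is $-\infty$. To repair this, we need a long position which dominates the error. Such a position exists when the futures curve responds to every shock by oscillating. The link between oscillation and the absence of real roots is classical, see \cite{GL}. We need a quantitative version.

\begin{proposition}\label{solvent}
Let $\theta<\rho$, and assume that no root is real. Then there are $\eta>0$ and $y_1>\theta$ such that
\begin{equation}\label{dominate}
e^{\eta N}\le D:=1+\frac1{y_1-\theta}\int_\theta^{y_1}e^{\xi(y)}dy\quad\text{on }\Omega_\theta .
\end{equation}
For every cylinder claim $Z$ and every $\varepsilon>0$, there is a finite static payoff $Y$ with
\begin{equation}\label{super}
Z\le Y+\varepsilon D\le Z+2\varepsilon D\quad\text{on }\Omega_\theta .
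\end{equation}
In particular, solvent static payoffs of the form $Y+\varepsilon D$ are dense in $L^1_+(\Omega_\theta)$.
\end{proposition}

\begin{proof}
Given \eqref{dominate}, the other claims follow from Proposition \ref{span}, since $D$ is an integrable static payoff. By Jensen's inequality, \eqref{dominate} follows once we find $C$ and $y_1$ with
\begin{equation}\label{onesided}
N\le C\int_\theta^{y_1}\xi(y)^+dy .
\end{equation}

\emph{A two-sided estimate}: Put $\epsilon=(\rho-\theta)/3$ and $J=[\theta+\epsilon,2\rho]$. We first show that $N\le C_1\int_J|\xi|\,dy$. Choose a smooth $\zeta$ which equals one on $[0,\theta+\epsilon]$ and is supported in $[-\epsilon,\rho-\epsilon]$. Given $g\in\cB$, extend it to $\R$ by its second order Taylor polynomials at the endpoints, and put $G_0=\zeta g$. Let $G_1$ solve
\[ \kappa_pG_1(t+\rho)=\zeta(t)\Big(G_0'(t)-\sum_{j<p}\kappa_j(G_0+G_1)(t+\rho_j)\Big),\qquad t\in\R, \]
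in the space of $C^1$-functions supported in $[\rho-\epsilon,2\rho-\epsilon]$. The linear part of this fixed point equation is bounded, and it moves the left end of the support to the right by at least $\rho-\rho_{p-1}$. It is therefore nilpotent. So $G_1$ exists and $\|G_1\|_{C^1}\le C\|g\|_\cB$.

The function $G=G_0+G_1$ equals $g$ on $[0,\theta]$. By construction, the function
\[ w(y)=-G'(y)+\sum_{j=0}^p\kappa_jG(y+\rho_j) \]
vanishes on $\R_+\setminus J$ and is bounded by $C\|g\|_\cB$. Integration by parts and \eqref{delay} give $\int w(y)\sigma(y-t)\,dy=\sigma_0G(t)$. Hence $\sigma_0g=\int_Jw(y)h_y\,dy$, and $\sigma_0I(g)=\int_Jw\xi\,dy$. This proves the estimate.

\emph{The one-sided estimate}: Choose a smooth $\chi\ge\mathbf{1}_J$ with compact support in $(\theta,\infty)$. The function $\bar h=\int\chi(y)h_y\,dy$ is smooth, and
\begin{equation}\label{twosided}
N\le C_1\int\chi|\xi|\,dy=C_1\Big(2\int\chi\,\xi^+dy-I(\bar h)\Big).
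\end{equation}
If \eqref{onesided} fails for all $C$ and $y_1$, there are paths $\omega^m$ with $N(\omega^m)=1$ and $\int_\theta^{\theta+m}\xi_m^+dy\le1/m$. The functionals $g\mapsto\int g\,d\omega^m$ have norm one on the separable space $\cB$. So a subsequence has a weak* limit $\ell$. By \eqref{twosided}, $\ell(\bar h)\le-1/C_1$, and thus $\ell\ne0$. By Fatou's lemma and continuity, $\ell(h_y)\le0$ for all $y>\theta+2\rho$.

By Lemma \ref{complete}, $\ell(e_\lambda)\ne0$ for some simple root. Thus \eqref{expansion} shows that $\ell(h_y)$ has the form \eqref{leading}. The function $P$ is real because $\ell(h_y)$ is real, and it has mean zero because no root is real. A nonzero real almost periodic function with mean zero has a positive upper limit at infinity. This contradicts $\ell(h_y)\le0$.
\end{proof}

By \eqref{super}, every cylinder claim can be superreplicated on all paths, without rebalancing, at a cost arbitrarily close to its arbitrage price. The hedge consists of finitely many contracts and a small long position in a strip of deliveries.

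\subsection{Two Obstructions} By Lemma \ref{reduction}, the claims which matter for the portfolio problem are functions of the endpoint of the Brownian path. We show that the conditions of the preceding results cannot be dropped even for these claims.

\begin{proposition}\label{long}
Let $\theta>\rho$. If $\varphi(\omega_\theta)$ is an $L^1$-limit of static payoffs, then $\varphi$ is affine almost everywhere.
\end{proposition}

\begin{proof}
We have $\sum_j\kappa_j=-\Delta(0)\ne0$. Choose smooth $\chi_1,\chi_2$ with disjoint compact supports in $(0,\theta-\rho)$, each with integral $1/\sum_j\kappa_j$. Define paths $\omega^1,\omega^2\in\Omega_\theta$ by
\[ \frac{d\omega^i_t}{dt}=\chi_i'(t)+\sum_{j=0}^p\kappa_j\chi_i(t-\rho_j). \]
Then $\omega^i_\theta=1$, and \eqref{delay} gives $\int h_y\,d\omega^i=\sigma_0\chi_i(y)$ for all $y>0$. Thus no contract is affected by both perturbations. Every static payoff therefore satisfies
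\[ Y(\omega+z_1\omega^1+z_2\omega^2)-Y(\omega+z_1\omega^1)-Y(\omega+z_2\omega^2)+Y(\omega)=0 . \]
By the Cameron--Martin theorem, for fixed $z_1,z_2$ this identity passes to almost sure limits. Hence $\varphi(z+z_1+z_2)-\varphi(z+z_1)-\varphi(z+z_2)+\varphi(z)=0$ for almost all $z$. As $\varphi$ is locally integrable, $\varphi''=0$ in the sense of distributions.
\end{proof}

We speak of the \emph{single lag model} if $p=1$, $\kappa_0=0$ and $\kappa_1=\kappa$. Its roots have positive real parts exactly when $0<\kappa\rho<\pi/2$, see \cite[Chapter 13]{BC}. The equation $\lambda=\kappa e^{\lambda\rho}$ has a real solution exactly when $\kappa\rho\le1/e$.

\begin{proposition}\label{overdamped}
Consider the single lag model with $0<\kappa\rho\le1/e$, and let $\theta<\rho$. If $\varphi(\omega_\theta)$ is an $L^1$-limit of solvent static payoffs, then $\varphi(z)=c+c'e^{\sigma_0z}$ almost everywhere, with $c,c'\ge0$.
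\end{proposition}

\begin{proof}
We choose the unit of time so that $\rho=1$.

\emph{The shape of the volatility}: Up to the first zero of $\sigma$, put $\beta=-\sigma'/\sigma$. Then $\beta=0$ on $(0,1)$, and
\[ \beta(y)=\kappa\exp\int_{y-1}^y\beta(z)\,dz,\qquad y>1 . \]
At a first point with $\beta=1$ we would have $1<\kappa e$. So $\beta<1$, and $\sigma$ has no zero on $\R_+$. For $y>1$, $y\neq2$, we have $\beta'(y)=\beta(y)(\beta(y)-\beta(y-1))$. This is positive on $(1,2)$ and just to the right of $2$. It cannot have a first zero, since $\beta$ would be strictly increasing on the preceding unit interval. Thus $\beta$ is strictly increasing on $(1,\infty)$.

Let $\bar t(y)=\int_0^\theta t\,h_y(t)\,dt\big/\int_0^\theta h_y(t)\,dt$. This equals $y/2$ on $(0,\theta]$ and $\theta/2$ on $[\theta,1]$. For $1\le y<y'$, the ratio $h_{y'}(t)/h_y(t)=\exp(-\int_{y-t}^{y'-t}\beta)$ is nondecreasing and nonconstant in $t$. Hence $\bar t$ is strictly increasing on $[1,\infty)$.

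\emph{Exposed maturities}: We say that a path \emph{exposes} a set of maturities if its function $\xi$ has a positive maximum, attained exactly on that set. For every path, $\xi(y)=\sigma_0\omega_{y\wedge\theta}$ for $y\le1$, $\xi'(y)=-\kappa\xi(y-1)$ for $y>1$, and $\xi(\infty)=0$. Put
\[ J_1=[\theta,1],\qquad J_2=[1+\theta,2],\qquad O=(0,\infty)\setminus(J_1\cup J_2). \]
The path $\omega_t=t$ has $\xi>0$ and so exposes $J_1$. A narrow tent of height one at a point of $(0,\theta)$ exposes that point, since $|\xi(y)|\le C\int_0^\theta|\omega_t|\,dt$ for $y\ge\theta$.

For $z>0$, consider $\omega_t=t^2-2\bar t(z)t$. Then $\xi(y)$ has the sign of $\bar t(y)-\bar t(z)$. On $[1,\infty)$, the function $\xi$ therefore increases strictly up to the set $1+\{y:\bar t(y)=\bar t(z)\}$, is constant there, and then decreases strictly to zero. On $(0,1]$ it is at most $\max(0,\xi(1))$, by convexity of $\omega$. So the path exposes $J_2$ if $z\in J_1$, and the point $1+z$ otherwise. Thus $J_1$, $J_2$ and all points of $O$ are exposed. For a point of $O$, the sets $\{\xi>l\}$ with $l$ close to the maximum are open intervals which shrink to the point.

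\emph{The structure of a solvent payoff}: Let $Y=c+\int R_y\,\mu(dy)\ge0$. Evaluating at $\omega_t=-kt$ and letting $k\to\infty$, we get $c\ge0$. If $\omega$ exposes $J_i$ with maximum $l_*$, then for every path $\omega'$,
\[ \int_{J_i}R_y(\omega')\,\mu(dy)=\lim_{k\to\infty}e^{-kl_*}Y(\omega'+k\omega)\ge0 . \]

We claim that $\mu\ge0$ on $O$. Put $\nu(dy)=\exp(-\frac12\|h_y\|_{L^2}^2)\,\mu(dy)$, and suppose that $\nu^-(O)>0$. On the real line, the differentiation theorem for measures holds with arbitrary intervals containing the point. So there is a point of $O$ such that $\nu(J)<0$ for all sufficiently short open intervals $J$ containing it. Let $\omega$ expose this point as above, with maximum $l_*$. Choose $0<l_1<l_2<l_*$ such that $\nu(\xi>l)<0$ for $l_1\le l<l_*$. Then
\begin{align*}
Y(k\omega)&=c+\int_{-\infty}^{l_*}ke^{kl}\,\nu(\xi>l)\,dl\\
&\le c+e^{kl_1}\|\nu\|+ke^{kl_2}\int_{l_2}^{l_*}\nu(\xi>l)\,dl .
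\end{align*}
The right-hand side tends to $-\infty$ as $k\to\infty$. This contradiction proves the claim.

The set $K=\{h_y:y>0\}\cup\{0\}$ is compact in $L^2[0,\theta]$. Write $\mathcal{E}(h)=\exp(I(h)-\frac12\|h\|^2_{L^2})$. Since $h_y=\sigma_0$ for all $y\in J_1$, we have shown that
\[ Y=\int_K\mathcal{E}(h)\,\mathfrak{m}(dh)+Y',\qquad Y'=\int_{J_2}R_y\,\mu(dy)\ge0, \]
where $\mathfrak{m}$ is a nonnegative measure.

\emph{Passage to the limit}: Let solvent payoffs $Y_k$ converge to $\varphi(\omega_\theta)$ in $L^1$, and decompose them in this way. The numbers $\mathfrak{m}_k(K)+\E Y_k'=\E Y_k$ are bounded. Along a subsequence, $\mathfrak{m}_k\to\mathfrak{m}$ weakly and $\E Y_k'\to m'\ge0$.

Let $g$ be smooth and real with $\int_0^\theta g\,dt=0$. Then $I(g)$ is independent of $\omega_\theta$, and
\[ \E[\mathcal{E}(h)\cos I(g)]=e^{-\|g\|^2_{L^2}/2}\cos\langle g,h\rangle_{L^2} . \]
For $y\in J_2$, the function $h_y(t)=\sigma_0(1-\kappa(y-1-t))$ differs from $h_2$ by a constant. Taking the limit of $\E[Y_k(1-e^{\|g\|^2_{L^2}/2}\cos I(g))]$, we therefore obtain
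\[ \int_K\big(1-\cos\langle g,h\rangle_{L^2}\big)\,\mathfrak{m}(dh)+m'\big(1-\cos\langle g,h_2\rangle_{L^2}\big)=0 . \]
This holds for all such $g$. Since $h_2$ is not constant, $m'=0$, and thus $Y_k'\to0$ in $L^1$. Moreover, the support of $\mathfrak{m}$ consists of constant functions. By the monotonicity of $\bar t$, the only constants in $K$ are $0$ and $\sigma_0$. As $h\mapsto\mathcal{E}(h)$ is continuous from $K$ to $L^1$, we conclude that $\varphi(\omega_\theta)=\mathfrak{m}(\{0\})+\mathfrak{m}(\{\sigma_0\})\,\mathcal{E}(\sigma_0)$.
\end{proof}

In this regime, static payoffs are still dense by Proposition \ref{span}. The obstruction is that a short position at any maturity in $O$ leads to ruin with positive probability, however it is hedged.

\section{Portfolio Optimization Revisited: Finitely Many Trading Dates}

We now join the trading periods together.

\begin{theorem}\label{main}
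Let Assumption \ref{model} hold, let $\psi\in\R$ and $x>0$, and let $u$ be a utility function.
\begin{itemize}
\item[(A)] If $|\cT|<\rho$, then $V^{\mathrm{stop}}_\cT(x)=V(x)$. It suffices to stop finite $\cT$-portfolios.
\item[(B)] If $|\cT|<\rho$ and no root is real, then $V_\cT(x)=V(x)$.
\item[(C)] If $|\cT|>\rho$, $\psi\ne0$ and $(u,x)$ is regular, then $V_\cT(x)<V(x)$.
\item[(D)] In the single lag model with $\kappa\rho\le1/e$, let $(u,x)$ be regular. Then $V_\cT(x)<V(x)$ for every $\cT$, unless $X^*=c+c'e^{\sigma_0W_T}$ for some $c,c'\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
The increments of $W$ over the periods of $\cT$ are independent and generate $\mathcal{F}_T$. For each $i$, let $Y_i$ be a static payoff of the $i$th period whose measure has bounded support. Then $Y_1\cdots Y_k$ is the terminal wealth of a $\cT$-portfolio with initial wealth $\prod_i\E Y_i$. Indeed, in the $i$th period we hold the payoff $Y_i$ in the amount $\prod_{l<i}Y_l\prod_{l>i}\E Y_l$. The integrands have bounded moments of all orders under both measures, so the portfolio is admissible. It is finite if all $Y_i$ are finite.

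(A) By Proposition \ref{span}, linear combinations of products of finite static payoffs are dense in $L^2(\mathcal{F}_T)$. Let $X\in\cX(x)$ be bounded, with $X\ge\varepsilon$ for some $\varepsilon>0$. Such claims are dense in $\cX(x)$. After adjusting constants, we find finite $\cT$-portfolios with wealth processes $X^m$ such that $X^m_0=x$ and $X^m_T\to X$ in $L^2$. Since $\E[X|\mathcal{F}_t]\ge\varepsilon$, Doob's inequality gives
\[ \mathbf{Q}\Big(\min_{t\le T}X^m_t\le0\Big)\le\varepsilon^{-2}\,\E|X_T^m-X|^2\to0 . \]
Stop these portfolios at level zero. The resulting terminal wealths belong to $\cX(x)$ and converge to $X$ in probability, hence in $L^1$. Mixing a stopped portfolio with cash only rescales its positions and raises its stopping level. So Lemma \ref{reduction}(A) applies.

(B) Finite sums of products $Z_1\cdots Z_k$, where $Z_i$ is a nonnegative integrable claim of the $i$th period, are dense in $L^1_+(\mathcal{F}_T)$. By Proposition \ref{solvent}, each $Z_i$ is an $L^1$-limit of solvent static payoffs whose measures have bounded support. By independence, the products converge in $L^1$ as well. After rescaling to mean $x$, we find that $\cX_\cT(x)$ is dense in $\cX(x)$. Again, Lemma \ref{reduction}(A) applies.

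For (C) and (D), suppose that $V_\cT(x)=V(x)$. By Lemma \ref{reduction}(B), $X^*=\varphi(W_T)$ is the $L^1$-limit of nonnegative terminal wealths $X^m_T$ of $\cT$-portfolios. For each $i$, the nonnegative variables $X^m_{t_i}$ converge in $L^1$ to $\E[X^*|\mathcal{F}_{t_i}]=\varphi_i(W_{t_i})$. By Fubini's theorem, a subsequence converges in $L^1$ of the $i$th period for almost every history up to $t_{i-1}$. Fix one such history, and let $w$ be its value of $W_{t_{i-1}}$. With $\theta=t_i-t_{i-1}$, we see that $\varphi_i(w+\omega_\theta)$ is an $L^1$-limit of solvent static payoffs.

(C) Choose $i$ with $t_i-t_{i-1}>\rho$. By Proposition \ref{long}, $\varphi_i$ is affine. Being nonnegative, it equals the constant $x$. If $t_i<T$, this says that the two-sided Laplace transform of $(\varphi(z)-x)\exp(-z^2/(2(T-t_i)))$ vanishes. In either case $X^*=x$, which contradicts Lemma \ref{reduction}(B).

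(D) Adding a trading date cannot decrease $V_\cT$. We may therefore assume that the last period is shorter than $\rho$. Proposition \ref{overdamped}, applied to this period, shows that $X^*$ has the stated form.
\end{proof}

The trading dates in (A) and (B) depend neither on the investor nor on the market price of risk. This contrasts with Proposition \ref{affineprop}, where any given dates serve only finitely many power utility investors. Part (A) holds however small the coefficient $\kappa_p$ is. Once the longest gap is below $\rho$, a finer set of dates brings no further gain in value.

\begin{example}\label{primes}
Other volatilities allow a single trade for every horizon. Let $f_0>0$, $\alpha<2\log2$ and $\Sigma(h)=\sigma h$, where
\[ \sigma(y)=\sum_{\mathsf{p}\text{ prime}}\mathsf{p}^{-2-y},\qquad y\ge0 . \]
Then \eqref{expansion} holds with the numbers $\log\mathsf{p}$ in place of the roots and with nonzero constants $q_\lambda$. Every family is non-resonant by unique factorization, as in Bohr's treatment of Dirichlet series as power series in infinitely many variables. Lemma \ref{complete} holds for every $\theta$. Indeed, by Jensen's formula, a nonzero entire function of exponential type has $O(b)$ zeros in $[0,b]$, whereas the number of primes below $e^b$ grows exponentially.

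The proofs of Proposition \ref{span} and Theorem \ref{main}(A) use no other properties of the roots. Hence $V^{\mathrm{stop}}_{\{0,T\}}(x)=V(x)$ for all $T$, $\psi$, $u$ and $x$. The investor comes arbitrarily close to the optimum by opening finitely many positions at time zero and placing one stop-loss order.
\end{example}

\begin{example}
We close with the single lag model
\[ dS_t=-\kappa S_{t-\rho}\,dt+\sigma_0\,dW_t,\qquad 0<\kappa\rho<\pi/2, \]
where $\rho$ can be read as the production time of the commodity. Consider a power utility investor with $\psi\notin\{0,\gamma\sigma_0\}$, and suppose that $T/\rho$ is not an integer. By \eqref{power} and Theorem \ref{main}, the least number $k$ of trading periods for which $V_\cT(x)=V(x)$ is possible is
\[ k=\begin{cases}\lceil T/\rho\rceil, & 1/e<\kappa\rho<\pi/2,\\ \infty, & 0<\kappa\rho\le1/e.\end{cases} \]
In the first range, the response of the spot price to a shock oscillates, and the investor needs to trade about once per production time. In the second range, shocks die out monotonically, and every finite set of trading dates leaves her with a loss unless she can use a stop-loss order.
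\end{example}

\end{document}
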